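# The Price of Collusion Resistance for Multiple Count Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupte and Sundararajan showed that one count query can be released to many minimax consumers so that each gets optimal utility at its own privacy level, and no coalition learns more than its most trusted member. They asked whether similar guarantees are possible for multiple queries. We determine, up to logarithmic factors, how much of the collusion guarantee survives when $k$ consumers ask $k$ different count queries.

We keep the utility requirement exactly, and compare the privacy loss to each coalition with the least loss possible if that coalition were served alone. Databases have unbounded size, the privacy levels are at most 1, and we consider coalitions whose least possible loss is at most 1. Under pure differential privacy, a single release is within a factor $O(k^{1/4}\log^2 k)$ of the optimum for all such coalitions at once, whatever the queries and the size of the data universe. For an explicit family of queries, every release loses a factor $\Omega(k^{1/4})$. Under concentrated differential privacy the worst-case factor is $\Theta(k^{1/4})$. If consumers collude independently with known probabilities and the optimal loss is at most a small constant, the factor drops, in root mean square, to a logarithm of $k$ and the universe size.

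## 1 Introduction

**Collusion-Resistant Release:** A transit agency holds one record per rider and sends noisy counts to its clients. Each client is promised a certain accuracy. Clients may compare what they receive, and the agency does not know which of them will.

When all clients ask for the same count, Gupte and Sundararajan [11] give a complete solution. Client $i$ receives the geometric mechanism at its privacy level $\varepsilon_i$. By reinterpreting this answer, it does as well as with any $\varepsilon_i$-differentially private mechanism designed for its own loss-function and side-information. The noise is correlated, so the view of a coalition $C$ is $(\max_{i\in C}\varepsilon_i)$-differentially private. In effect, every coalition is treated as if it were the agency's only customer.

**Multiple Queries:** Clients usually want different counts. The counts overlap, so a coalition can cancel independent noise by taking linear combinations of its answers. For one known coalition, the remedy is to correlate the noise according to that coalition's queries, as the matrix mechanism does [17]. But different coalitions call for different correlations, and the agency must choose one joint distribution.

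We ask how close one release can come to the optimum of all coalitions simultaneously. We call the best achievable ratio the *price of collusion resistance*. For a single query the price is 1.

**The Price:** We show that the worst-case price for $k$ count queries is $k^{1/4}$, up to logarithmic factors. The result is for databases of unbounded size, privacy levels at most 1, and coalitions whose optimal privacy parameter is at most 1.

The lower bound applies to all releases, including biased and data-dependent ones. The upper bound holds under *pure* differential privacy. There, privacy parameters add under composition, and the natural composition argument gives only about $\sqrt k$. The bound does not depend on the size of the data universe. As in [11], the agency needs to know the queries and the privacy levels, but not the loss-functions or the side-information.

**Random Coalitions:** The polynomial price comes from coalitions chosen to fit the queries. Suppose instead that consumers join the coalition independently, with known probabilities, and that the optimal privacy parameter is at most a small constant in root mean square. Then the price, also in root mean square, is logarithmic in $k$ and the universe size.

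All three results rest on one characterization. In the range of parameters above, the privacy losses of all coalitions are governed by a single covariance matrix.

## 2 Model and Results

This section gives the definitions and states the results. The proofs are in Sections 3 and 4. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$.

### 2.1 Releases and Differential Privacy

Records come from a finite universe $U$ of *types*. A database is a histogram $x\in\mathbb N^U$, where $\mathbb N=\{0,1,\dots\}$. Its size is not bounded. Two databases are neighbors if one is obtained from the other by adding a record.

There are $k$ consumers. Consumer $i$ has a privacy level $\varepsilon_i\in(0,1]$ and a count query $q_i(x)=\sum_u Q_{iu}x_u$. Here $Q$ is a 0/1 matrix with no zero row. We write $\pi_u$ for column $u$ of $Q$. Let $W$ be the matrix with entries $\varepsilon_iQ_{iu}$, and let $w_u$ be its columns. A subscript $C\subseteq[k]$ denotes restriction to the coordinates or rows in $C$.

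A *release* $M$ is a randomized map from databases to tuples $(r_1,\dots,r_k)$. Consumer $i$ sees $r_i$, and a coalition $C$ sees $M_C(x)=(r_i)_{i\in C}$. We measure the privacy loss to $C$ in two ways.

- **Pure privacy** [7]. Let $\varepsilon_M(C)$ be the least $\varepsilon$ such that $\Pr[M_C(x)\in E]\le e^{\varepsilon}\Pr[M_C(x')\in E]$ for all neighbors $x,x'$ and all events $E$.
- **Concentrated privacy** [6]. Let $\mu_M(C)$ be the least $\mu$ such that the Rényi divergences satisfy $D_\alpha(M_C(x)\,\|\,M_C(x'))\le\alpha\mu^2/2$ for all neighbors and all $\alpha>1$. This is $\rho$-zCDP with $\rho=\mu^2/2$.

We always have $\mu_M(C)\le\varepsilon_M(C)$ [6]. For independent mechanisms, the parameters $\varepsilon$ add, and so do the parameters $\mu^2$.

### 2.2 Minimax Information Consumers

We use the utility model of [11]. A consumer has side-information $S\subseteq\mathbb N$, a set known to contain its count. It has a loss-function $l(j,r)\ge0$, which for each true count $j$ is a non-decreasing function of $|j-r|$. Its loss under a mechanism $K$ with integer outputs is
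$$\sup_{x:\ q_i(x)\in S}\ \mathbb E\, l\big(q_i(x),K(x)\big).$$

**Definition 1 (Serving a Consumer).** A release *serves* consumer $i$ if the following holds. For every $S$, every $l$ and every $\varepsilon_i$-differentially private mechanism $K$, some randomized reinterpretation of $r_i$ has loss at most that of $K$.

This is the utility guarantee of [11]. The following sufficient condition is proved in Appendix A.

**Lemma 1.** *Let $r_i=q_i(x)+Z$, where $Z$ does not depend on $x$ and has a positive, symmetric, log-concave density $f$ with $f(0)\ge\varepsilon_i$. Then the release serves consumer $i$.*

Our lower bounds use only one consequence of Definition 1. Take $S=\mathbb N$ and squared loss, and let $K$ be the geometric mechanism, whose variance is at most $2/\varepsilon_i^2$. A consumer who is served can then compute from $r_i$ an estimate $y_i$ with
$$\mathbb E\,(y_i-q_i(x))^2\le 2/\varepsilon_i^2\qquad\text{for all }x. \tag{1}$$

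### 2.3 The Optimum for a Single Known Coalition

**Definition 2.** Let $\varepsilon^*(C)$ and $\mu^*(C)$ be the infima of $\varepsilon_M(C)$ and $\mu_M(C)$ over all releases $M$ that serve the members of $C$.

Both quantities are monotone in $C$, and $\mu^*(C)\le\varepsilon^*(C)$. They vanish on the empty coalition.

**Example.** Suppose that $2t$ consumers at level $\varepsilon$ ask for the counts $x_j$ and $x_j+x_0$, for $j=1,\dots,t$. With independent noise they can average $t$ differences and estimate $x_0$ to within $O(1/(\varepsilon\sqrt t))$. If the agency instead perturbs each cell once and answers from the perturbed cells, it serves all of them with privacy parameter $O(\varepsilon)$.

### 2.4 One Release for All Coalitions

Our main result compares a single release with all of these optima.

**Theorem 1.** *For any $k$ count queries on any finite universe, and any levels $\varepsilon_i\in(0,1]$, there is a release $M$ with the following properties.*

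1. *(Utility) $M$ serves every consumer.*
2. *(Pure collusion resistance) Every coalition with $\varepsilon^*(C)\le1$ has*
$$\varepsilon_M(C)\lesssim k^{1/4}\log^2(2k)\,\varepsilon^*(C).$$
3. *(Concentrated collusion resistance) Every coalition with $\mu^*(C)\le1$ has*
$$\mu_M(C)\lesssim k^{1/4}\mu^*(C).$$

The exponent is optimal for both notions of privacy.

**Theorem 2.** *Let $k\ge256$ be a power of 4, and let all levels equal $\varepsilon\le k^{-1/4}$. There are $k$ count queries on $2k$ types such that every release $M$ serving all consumers has a coalition $C$ with*
$$\mu^*(C)\le\varepsilon^*(C)\le4\varepsilon\le 1\qquad\text{and}\qquad \varepsilon_M(C)\ge\mu_M(C)\ge\tfrac17k^{1/4}\varepsilon .$$

Appendix B extends this lower bound to approximate differential privacy with small $\delta$. Random coalitions are much easier to handle.

**Theorem 3.** *Take any $k$ count queries and any levels in $(0,1]$. Let $C$ contain each $i$ independently, with known probability $p_i\in(0,1]$. Suppose that $\Theta=(\mathbb E\,\mu^*(C)^2)^{1/2}$ is at most $1/9$. Then some release $M$ serves every consumer and satisfies*
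$$\big(\mathbb E\,\mu_M(C)^2\big)^{1/2}\lesssim\sqrt{\log(2|U|)}\;\Theta,\qquad \big(\mathbb E\,\varepsilon_M(C)^2\big)^{1/2}\lesssim\log(2k|U|)\;\Theta .$$

We briefly describe the release of Theorem 1. Its noise has a Gaussian part and a part made of jumps.

The Gaussian part is correlated within groups of consumers that are cheap to serve together. It gives the concentrated guarantee, but Gaussian noise alone gives no pure guarantee.

The jumps are rare, and each points in a direction from a fixed list. Suppose that a direction of weight $\eta$ agrees, *on the coalition*, with the effect of one record. We show that the pure privacy loss is then at most about $\sqrt{\log(k/\eta)}$ times the Gaussian one.

Listing the effects of all records could take $2^k$ directions, which is too many. But a direction may be arbitrary outside the coalition, and a coalition with small $\varepsilon^*(C)$ has small VC dimension. A lemma from the theory of partial concept classes then gives one short list that works for all such coalitions.

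### 2.5 Comparison with Composition

A simpler approach is to split the consumers into groups and serve each group with an independent optimal mechanism. Choosing the groups is an instance of universal set cover, for which Jia et al. [13] give the ratio $O(\sqrt{k\log k})$.

With costs $\varepsilon^*(\cdot)$, this yields a pure price of $O(\sqrt{k\log k})$. With costs $\mu^*(\cdot)^2$, it yields a concentrated price of $O((k\log k)^{1/4})$. So part 3 of Theorem 1 saves only a logarithmic factor over this approach, while part 2 halves the exponent. Lower bounds for set cover do not imply Theorem 2, because a release can correlate its noise in ways that no partition describes.

### 2.6 Related Work

Universal optimality for one count is due to Ghosh et al. [9] for Bayesian consumers and to [11] for minimax consumers. Brenner and Nissim [5] show that exact universal optimality fails when a consumer wants several counts at once. In our setting each consumer wants one count, so the utility guarantee can be kept, and the issue is collusion.

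Koufogiannis et al. [15], Andersson et al. [2] and Wang et al. [24] study the release of *the same* query at several privacy levels. Zhang and He [25] answer the queries of several analysts from shared noisy views. We know of no earlier bounds that compare one release with the optimum of every coalition when the queries differ.

For a single workload, the connection between optimal noise and factorization norms is developed in [8, 19, 20]. The proof of Lemma 2 combines their covariance arguments with averaging over large databases, as in [4]. Nikolov et al. [20] show that, for mean squared error on one workload, pure and approximate privacy differ by polylogarithmic factors. Theorem 4 is a comparison of this kind for all coalitions at once.

We borrow several other tools:

- Differences of gamma variables are used as infinitely divisible private noise by Pagh and Stausholm [21].
- The greedy grouping in Lemma 6 follows the idea of [13].
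- Lemma 7 is an application of the disambiguation theorem of Alon et al. [1].
- Theorem 3 parallels the result of Grandoni et al. [10] on stochastic universal set cover. Its sampling estimate follows Rudelson and Vershynin [22].
- Lemma 1 uses Lehmann's comparison of experiments by thresholds [18]. See also the private tests of Awan and Slavković [3].

## 3 Characterizing the Privacy Loss to All Coalitions

Call a $k\times k$ matrix $\Sigma$ *admissible* if it is positive semidefinite and its diagonal entries are at most 1. Given $\Sigma$, define
$$\|v\|_C=\max_{0\ne a\in\mathbb R^C}\frac{\langle a,v\rangle}{\sqrt{a^{T}(\Sigma+I)a}},\qquad L_\Sigma(C)=\max_{u\in U}\|w_u\|_C .$$
Vectors in $\mathbb R^C$ are extended by zeros. Equivalently, $\|v\|_C^2=v_C^T\big((\Sigma+I)_{C\times C}\big)^{-1}v_C$. In particular, $\|v\|_C$ is at most the Euclidean norm $|v_C|$.

**Theorem 4.** *Fix the queries and the levels.*

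1. *For every release $M$ that serves all consumers, there is an admissible $\Sigma$ such that $L_\Sigma(C)\le2\mu_M(C)$ for every coalition with $\mu_M(C)\le1$.*
2. *For every admissible $\Sigma$, there is a release $M$ that serves all consumers and satisfies, for every coalition,*
$$\mu_M(C)\le7L_\Sigma(C),\qquad\varepsilon_M(C)\lesssim\sqrt{\log(2k|U|)}\;L_\Sigma(C).$$

For part 1, the matrix is the second moment of the errors, averaged over many databases. The important point is that it does not depend on the coalition.

**Lemma 2.** *If $M$ serves all consumers, there is an admissible $\Sigma$ such that for all $C$, all $a\in\mathbb R^C$ and all $u\in U$,*
$$\langle a,w_u\rangle^2\le2\big(e^{\mu_M(C)^2}-1\big)\,a^T\Sigma a ,$$
*provided that $\mu_M(C)$ is finite.*

*Proof.* Take the estimates $y_i$ from (1), and put $z_i=\varepsilon_i(y_i-q_i(x))$. Let $\Sigma_N$ be the average of $\frac12\mathbb E_x zz^T$ over $x\in\{0,\dots,N-1\}^U$. Each $\Sigma_N$ is admissible. Let $\Sigma$ be a limit point as $N\to\infty$.

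The statistic $\phi=\sum_i a_i\varepsilon_iy_i$ is computed from $M_C$. Let $\beta(x)=\mathbb E_x\langle a,z\rangle$, which is bounded by (1). Write $x+u$ for $x$ with one more record of type $u$. Then
$$\mathbb E_{x+u}\phi-\mathbb E_x\phi=\langle a,w_u\rangle+\beta(x+u)-\beta(x). \tag{2}$$

The bound on $D_2$ shows that the $\chi^2$-divergence between the two views is at most $e^{\mu_M(C)^2}-1$. By Cauchy–Schwarz, the square of (2) is at most
$$\big(e^{\mu_M(C)^2}-1\big)\,\mathbb E_x\langle a,z\rangle^2 .$$
Now average over $x$ in the box and apply Jensen's inequality. The terms $\beta(x+u)-\beta(x)$ telescope, so their average is $O(1/N)$. Passing to the limit proves the lemma. ∎

For part 2 we first work in one dimension. Let $X_\eta$ be the difference of two independent gamma variables with shape $\eta$ and scale 1. It is symmetric and infinitely divisible, with Lévy density $\eta e^{-|z|}/|z|$ and no Gaussian part. The variable $X_1$ has the Laplace density $\frac12e^{-|z|}$.

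**Lemma 3.** *Let $\sigma,\eta\in(0,1]$, and let $g$ be a standard Gaussian independent of $X_\eta$. The logarithm of the density of $\sigma g+X_\eta$ is Lipschitz with constant $2+t_0/\sigma$, where*
$$t_0=\max\Big\{9,\ \sqrt{8\ln(1/(\eta\sigma))}\Big\}.$$

*Proof.* Since $e^{-|z|}/|z|\ge e^{-2|z|}$, the variable $X_\eta$ has an independent summand $X'$ that is compound Poisson with rate $\eta$ and jump density $e^{-2|z|}$. Adding an independent variable preserves a Lipschitz bound on a log-density. So it suffices to treat $\sigma g+X'$.

Its density is $p=p_0+p_1$, where $p_0$ is the contribution of the event that there is no jump. Each term of $p_1$ is a convolution with the jump density, so $|p_1'|\le2p_1$. Keeping only the term with one jump and applying Jensen's inequality gives
$$p_1(y)\ge\eta e^{-\eta}e^{-2|y|-2\sigma}.$$
Put $t=|y|/\sigma$. Then $p_0(y)\le e^{-\eta}\sigma^{-1}e^{-t^2/2}$ and $|p_0'(y)|=(t/\sigma)p_0(y)$. Hence
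$$\frac{|p'(y)|}{p(y)}\le2+\frac t\sigma\min\Big\{1,\ \frac{e^{-t^2/2+2t+2}}{\eta\sigma}\Big\}.$$
For $t\le t_0$ the last term is at most $t_0/\sigma$. For $t\ge t_0$ we have $2t+2\le t^2/4$ and $1/(\eta\sigma)\le e^{t^2/8}$. The last term is then at most $te^{-t^2/8}/\sigma\le2/\sigma$. ∎

We now add one such variable for each direction in a list. Infinite divisibility lets all the directions share one unit of Laplace noise per consumer.

**Lemma 4.** *Let $\Sigma$ be admissible. Let $H$ be a finite list of vectors in $[0,1]^k$, with positive weights $\eta_h$ of total at most 1. There is a release $M$ that serves all consumers and has the following properties.*

1. *$\mu_M(C)\le7L_\Sigma(C)$ for every $C$.*
2. *Suppose that $w_u=\theta h$ on $C$, for some $h\in H$ and $\theta>0$. Then adding or removing a record of type $u$ changes the probability of any event of $M_C$ by a factor of at most $e^{\Lambda}$, where*
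$$\Lambda\lesssim(\theta+\|w_u\|_C)\sqrt{\log(2k/\eta_h)} .$$

*Proof.* Take independent variables $G\sim N(0,\Sigma+I)$ and $X^{h}\sim X_{\eta_h}$ for $h\in H$. The Lévy density of $\sum_hh_iX^h$ is
$$\sum_{h:\ h_i>0}\eta_h\frac{e^{-|z|/h_i}}{|z|}\le\frac{e^{-|z|}}{|z|}.$$
So there are further independent variables $R_i$ such that each $\sum_hh_iX^h+R_i$ has the Laplace distribution. Put
$$Z=G+\sum_{h\in H}X^hh+R,\qquad r_i=q_i(x)+\frac{Z_i}{7\varepsilon_i}.$$

Each $Z_i$ is the sum of a Gaussian of variance at most 2 and an independent Laplace variable. Its density is positive, symmetric and log-concave. At zero it equals $\frac12\mathbb Ee^{-|G_i|}\ge\frac12e^{-2/\sqrt\pi}>\frac17$. By Lemma 1, every consumer is served.

After rescaling, the coalition sees $(7Wx+Z)_C$. This is a post-processing of $(7Wx+G)_C$, and the formula for the Rényi divergence of Gaussians gives part 1.

For part 2, let $\sigma=\min\{1,1/\|h\|_C\}$. Then $\sigma\ge k^{-1/2}$, and $\sigma^2h_Ch_C^T\preceq(\Sigma+I)_{C\times C}$. So $G_C$ is distributed as $\sigma gh_C$ plus an independent Gaussian. Therefore $Z_C$ is distributed as
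$$(\sigma g+X^h)\,h_C+(\text{an independent vector}).$$
A record of type $u$ shifts the scalar in parentheses by $7\theta$. Lemma 3 gives
$$\Lambda\le7\theta(2+t_0/\sigma)\lesssim\theta\,(1+\|h\|_C)\sqrt{\log(2k/\eta_h)}.$$
Finally, $\theta\|h\|_C=\|w_u\|_C$. ∎

*Proof of Theorem 4.* Part 1 follows from Lemma 2, because $2(e^{\mu^2}-1)\le4\mu^2$ for $\mu\le1$.

For part 2, apply Lemma 4 with one vector for each pair $(u,j)\in U\times[k]$, each of weight $1/(k|U|)$. Coordinate $i$ of this vector is $W_{iu}/\varepsilon_j$ if $\varepsilon_i\le\varepsilon_j$, and zero otherwise.

Given a nonempty $C$, let $j$ be a member with the largest level. For each $u$, the vector for $(u,j)$ satisfies the hypothesis of Lemma 4(2) with $\theta=\varepsilon_j$. Taking $a$ to be the $j$th coordinate vector shows that $\varepsilon_j\le\sqrt2L_\Sigma(C)$. The bound follows. ∎

## 4 Applications of the Characterization

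We first bound the optimum of a coalition from below. We then prove Theorems 1, 2 and 3 in turn.

### 4.1 Two Lower Bounds for a Known Coalition

The factorization norm $\gamma_2(A)$ is the minimum, over all factorizations $A=A_1A_2$, of the largest row length of $A_1$ times the largest column length of $A_2$. Equivalently, it is the least $\kappa$ for which some admissible $\Sigma$ satisfies $aa^T\preceq\kappa^2\Sigma$ for every column $a$ of $A$.

This norm is at least the absolute value of every entry. It does not increase when rows are deleted or multiplied by numbers in $[-1,1]$. For nonempty $C$ we have $1\le\gamma_2(Q_C)\le\sqrt{|C|}$.

A set $B$ of consumers is *shattered* if the columns $\pi_u$ take all $2^{|B|}$ values on $B$. Let $v(C)$ be the size of the largest shattered subset of $C$, or 1 if that size is zero.

**Lemma 5.** *Let $C$ be a nonempty coalition whose levels are all at least $\theta>0$.*

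1. *If $\mu^*(C)\le1$, then $\theta\gamma_2(Q_C)\le\gamma_2(W_C)\le2\mu^*(C)$.*
2. *If $\varepsilon^*(C)\le1$, then $\theta v(C)\lesssim\varepsilon^*(C)$.*

*Proof.* Apply Lemma 2 to the consumers in $C$ alone, and take the infimum over releases. This gives $\gamma_2(W_C)^2\le2(e^{\mu^*(C)^2}-1)$, and part 1 follows.

Part 1 gives $\theta\le2\varepsilon^*(C)$, so for part 2 we may assume that $v=v(C)\ge12$. We use a packing argument [12]. Let $B\subseteq C$ be a shattered set of size $v$. Let $M$ serve $C$, with $\varepsilon_M(C)=\varepsilon$. Put $m=\lceil8/\theta\rceil\le9/\theta$.

For each $b\in\{0,1\}^B$, consider a database of $m$ records whose column equals $b$ on $B$. Guess $b_i$ by comparing $y_i$ with $m/2$. By (1), each guess is wrong with probability at most $1/8$. So with probability at least $1/2$, at most $v/4$ guesses differ from $b$.

On the empty database, this event has probability at least $e^{-\varepsilon m}/2$. Averaged over a uniformly random $b$, its probability there is at most $e^{-v/8}$, by Hoeffding's inequality. Hence $\varepsilon m\ge v/8-\ln2\ge v/16$, which gives $\varepsilon\ge\theta v/144$. ∎

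### 4.2 A Release for Arbitrary Coalitions

To apply Lemma 4 we need a covariance matrix and a list of directions. The next lemma gives the matrix.

**Lemma 6.** *There is an admissible $\Sigma$ such that $\|\pi_u\|_C^2\le2\sqrt k\,\gamma_2(Q_C)$ for all $u$ and all nonempty $C$.*

*Proof.* Partition the consumers greedily. At each step, choose among the remaining consumers a nonempty group $P$ with the largest ratio $|P|/\gamma_2(Q_P)^2$. The ratios of successive groups do not increase.

Let $\Sigma$ be block diagonal, with an admissible matrix attaining $\gamma_2(Q_P)$ on each group $P$. Then
$$\|\pi_u\|_C^2=\sum_P\|\pi_u\|_{C\cap P}^2\le\sum_P\min\big\{\gamma_2(Q_P)^2,\ |C\cap P|\big\}.$$

Put $\gamma=\gamma_2(Q_C)$ and $\tau=\sqrt k/\gamma$. The groups of ratio at least $\tau$ contribute at most $k/\tau$ in total.

Let $C'$ be the set of members of $C$ in the other groups. All of $C'$ was still available when the first of those groups was chosen. Hence $|C'|\le\tau\gamma_2(Q_{C'})^2\le\tau\gamma^2$. The whole sum is at most $k/\tau+\tau\gamma^2=2\sqrt k\gamma$. ∎

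The list of directions must not grow with $U$. The following lemma is an application of the disambiguation theorem of Alon, Hanneke, Holzman and Moran [1]. We include their halving argument for completeness.

**Lemma 7.** *For every $v\ge1$ there is a set $H_v\subseteq\{0,1\}^k$ with $\log|H_v|\lesssim v\log^2(2k)$ and the following property. For every type $u$ and every $C$ with $v(C)\le v$, some $h\in H_v$ agrees with $\pi_u$ on $C$.*

*Proof.* Let $\mathcal F$ be the family of partial functions on $[k]$ obtained by restricting some $\pi_u$ to some $C$ with $v(C)\le v$. A subfamily $\mathcal G$ *shatters* $B$ if every element of $\{0,1\}^B$ is the restriction of a member of $\mathcal G$ that is defined on all of $B$. Let $s(\mathcal G)$ be the number of sets that $\mathcal G$ shatters.

A set shattered by $\mathcal F$ is shattered by the columns, and it lies in some $C$ with $v(C)\le v$. So it has at most $v$ elements, and $s(\mathcal F)\le(k+1)^v$.

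Let $\mathcal G_{i,b}$ consist of the members of $\mathcal G$ that take the value $b$ at $i$. A set shattered by $\mathcal G_{i,0}$ or $\mathcal G_{i,1}$ does not contain $i$. If both shatter $B$, then $\mathcal G$ also shatters $B\cup\{i\}$. Therefore
$$s(\mathcal G)\ge s(\mathcal G_{i,0})+s(\mathcal G_{i,1}).$$

We extend a given $f\in\mathcal F$ to a total function $h$. Start with $\mathcal G=\mathcal F$ and scan $i=1,\dots,k$. Let $b$ maximize $s(\mathcal G_{i,b})$, with ties resolved in favor of 0.

- If $f(i)$ is undefined or equals $b$, set $h_i=b$.
- Otherwise set $h_i=1-b$ and replace $\mathcal G$ by $\mathcal G_{i,1-b}$.

Each replacement at least halves $s(\mathcal G)$. Also $s(\mathcal G)\ge1$ throughout, because $f\in\mathcal G$. So there are at most $v\log_2(k+1)$ replacements. Their positions determine $h$. Hence at most $(k+1)^{v\log_2(k+1)}$ different functions $h$ arise. ∎

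We can now prove the main theorem.

*Proof of Theorem 1.* For $j\ge0$, let $\theta_j=2^{-j}$ and $I_j=\{i:\theta_j/2<\varepsilon_i\le\theta_j\}$. We serve each class $I_j$ with independent noise, treating all its members as having level $\theta_j$. This serves them at their own levels too, because an $\varepsilon_i$-differentially private mechanism is also $\theta_j$-differentially private.

Within a class we apply Lemma 4. The matrix comes from Lemma 6. The list consists of the sets $H_1,\dots,H_k$ from Lemma 7, with weight $1/(k|H_v|)$ on each member of $H_v$. This proves part 1.

Fix a coalition $C$. Below, $j$ ranges over the classes for which $C_j=C\cap I_j$ is nonempty. Put $\gamma_j=\gamma_2(Q_{C_j})$ and $v_j=v(C_j)$. Lemmas 4, 6 and 7, together with composition across the classes, give
$$\mu_M(C)^2\lesssim\sqrt k\sum_j\theta_j^2\gamma_j,\qquad\varepsilon_M(C)\lesssim k^{1/4}\log(2k)\sum_j\theta_j\sqrt{\gamma_jv_j}. \tag{3}$$

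Suppose that $\mu^*(C)\le1$. Lemma 5(1), applied to $C_j$, gives $\theta_j\le\theta_j\gamma_j\le4\mu^*(C)$. The $\theta_j$ are distinct powers of two, so $\sum_j\theta_j\le8\mu^*(C)$. The first sum in (3) is therefore at most $32\mu^*(C)^2$. This proves part 3.

Suppose that $\varepsilon^*(C)\le1$. By both parts of Lemma 5, every term of the second sum is $O(\varepsilon^*(C))$. Term $j$ is also at most $k\theta_j$, and the largest $\theta_j$ is $O(\varepsilon^*(C))$. So the terms after the first $\lceil\log_2(2k)\rceil$ add up to $O(\varepsilon^*(C))$. The second sum is thus $O(\log(2k)\,\varepsilon^*(C))$, which proves part 2. ∎

### 4.3 A Matching Lower Bound

We construct $k$ coalitions of size $\sqrt k$, any two of which share at most one member. Each coalition needs its noise to be correlated along its own sign pattern. No covariance matrix can do this for all of them.

*Proof of Theorem 2.* Let $n=\sqrt k$, a power of 2. Let $\chi(a)=(-1)^{\operatorname{Tr}a}$ be the canonical additive character of the field $\mathbb F_n$. The consumers are the points $(s,t)\in\mathbb F_n^2$.

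For each of the $k$ lines $\ell=\{t=as+b\}$, define a vector $\sigma_\ell$. It equals $\chi(as^2)$ at the points $(s,t)\in\ell$ and is zero elsewhere. There are two types $(\ell,+1)$ and $(\ell,-1)$ for each line. Consumer $P$ counts the records of type $(\ell,\sigma_\ell(P))$, over all lines $\ell$ through $P$.

*Each line is cheap to serve alone.* Fix $\ell$. Form one cell for each of its two types. For each $P\in\ell$, form one more cell, containing all other types that $P$ counts. These cells are disjoint, because another line meets $\ell$ at most once.

Adding Laplace noise of scale $1/(4\varepsilon)$ to each cell count is $4\varepsilon$-differentially private. Each query on $\ell$ is the sum of two cells. Its noise is symmetric and log-concave, with density $\varepsilon$ at zero. By Lemma 1, $\varepsilon^*(\ell)\le4\varepsilon$.

*Some line has too little noise.* Every point lies on $n$ lines. Distinct points with the same first coordinate lie on no common line. Points $(s,t)$ and $(s',t')$ with $s\ne s'$ lie on exactly one, of slope $a=(t+t')/(s+s')$. Since the characteristic is two, the product of their signs on that line is
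$$\chi\big(a(s+s')^2\big)=\chi\big((s+s')(t+t')\big).$$
Consequently
$$\sum_\ell\sigma_\ell\sigma_\ell^T=nI+A-V .$$
Here $A$ has entries $\chi((s+s')(t+t'))$, and $V$ is the positive semidefinite matrix with entries $\mathbf 1[s=s']$.

The entries of $A$ factor as $\chi(st)\chi(s't')\chi(st'+s't)$. So $A$ is the character table of $\mathbb F_n^2$ up to signs of rows and columns, and its operator norm is $n$. Hence $\sum_\ell\sigma_\ell\sigma_\ell^T\preceq2nI$.

An admissible $\Sigma$ has trace at most $k$, and there are $k$ lines. So for every admissible $\Sigma$, some line $\ell$ and one of its two types $u$ satisfy
$$\sigma_\ell^T\Sigma\sigma_\ell\le2n,\qquad|\langle\sigma_\ell,w_u\rangle|\ge\varepsilon n/2. \tag{4}$$
For the second inequality, choose the sign that is more frequent on $\ell$. Since $|\sigma_\ell|^2=n$, we get $L_\Sigma(\ell)^2\ge\varepsilon^2n/12$.

Now take $\Sigma$ from Theorem 4(1). If $\mu_M(\ell)\le1$, then $\mu_M(\ell)\ge\varepsilon\sqrt{n/48}\ge\varepsilon k^{1/4}/7$. Otherwise $\mu_M(\ell)>1\ge\varepsilon k^{1/4}$. ∎

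### 4.4 A Release for Random Coalitions

We split $W$ into two parts. One is cheap to release to everybody. The other is small on a random coalition, so independent noise covers it.

Let $\delta_i$ be the indicator of $i\in C$, and let $\xi_i$ be independent random signs. Write $\|\cdot\|_{L^2}$ for the root mean square of a random variable. We use three standard facts.

- **Grothendieck's inequality** (see [23]). Let $\|Y\|_{\infty\to1}=\max_{z\in\{\pm1\}^U}\sum_i|\langle Y_i,z\rangle|$, where the $Y_i$ are the rows of $Y$. The dual norm of $\gamma_2$ satisfies $\|Y\|_{\infty\to1}\le\gamma_2^*(Y)\le2\|Y\|_{\infty\to1}$.
- **Contraction** [16, Theorem 4.12]. For a bounded set $T\subseteq\mathbb R^k$,
$$\Big\|\sup_{t\in T}\Big|\sum_i\xi_i|t_i|\Big|\Big\|_{L^2}\le2\Big\|\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|\Big\|_{L^2}.$$
- **The Hoffmann-Jørgensen inequality** [16, Proposition 6.8]. Let $X_i$ be independent symmetric random vectors in a normed space. If $\Pr[\|\sum_iX_i\|>t]\le1/72$, then $\mathbb E\|\sum_iX_i\|^2\le18t^2+18\,\mathbb E\max_i\|X_i\|^2$.

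**Lemma 8.** *There is a decomposition $W=A+D$ with*
$$\gamma_2(A)+\max_u\Big(\sum_ip_iD_{iu}^2\Big)^{1/2}\le10\,\|\gamma_2(W_C)\|_{L^2}.$$

*Proof.* The minimum of the left side over all decompositions is a norm of $W$. Its dual is the larger of the two dual norms. So the minimum equals $\langle W,Y\rangle$ for a matrix $Y$ with
$$\gamma_2^*(Y)\le1,\qquad\sum_u\Big(\sum_iY_{iu}^2/p_i\Big)^{1/2}\le1 .$$

Let $\widetilde Y$ have rows $\delta_iY_i/p_i$. For each $z$, the sum $\sum_i|\langle\widetilde Y_i,z\rangle|$ has mean at most 1. Symmetrization and contraction give
$$\big\|\,\|\widetilde Y\|_{\infty\to1}\big\|_{L^2}\le1+4\Big\|\max_z\Big|\sum_i\xi_i\langle\widetilde Y_i,z\rangle\Big|\Big\|_{L^2}\le1+4\sum_u\Big\|\sum_i\xi_i\widetilde Y_{iu}\Big\|_{L^2}\le5 .$$

The matrix $\widetilde Y$ vanishes outside $C$ and has mean $Y$. Hence
$$\langle W,Y\rangle=\mathbb E\langle W,\widetilde Y\rangle\le\mathbb E\big[\gamma_2(W_C)\,\gamma_2^*(\widetilde Y)\big].$$
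Grothendieck's inequality and Cauchy–Schwarz complete the proof. ∎

*Proof of Theorem 3.* We first show that $\|\gamma_2(W_C)\|_{L^2}\lesssim\Theta$. For every $C$ we have $\max_{i\in C}\varepsilon_i\le2\mu^*(C)$. This follows from Lemma 5 if $\mu^*(C)\le1$, and is trivial otherwise.

With probability at least $80/81$ we have $\mu^*(C)\le9\Theta\le1$, and then $\gamma_2(W_C)\le18\Theta$. Let $X_i$ be the matrix whose only nonzero row is $\xi_i\delta_i$ times row $i$ of $W$. Then $\gamma_2(X_i)=\delta_i\varepsilon_i$ and $\gamma_2(\sum_iX_i)=\gamma_2(W_C)$. The Hoffmann-Jørgensen inequality proves the claim.

Take $A$ and $D$ from Lemma 8, and an admissible $\Sigma$ attaining $\gamma_2(A)$. The triangle inequality gives
$$L_\Sigma(C)\le\gamma_2(A)+\sqrt F,\qquad\text{where } F=\max_u\sum_i\delta_iD_{iu}^2 .$$

Put $m=\max_u\sum_ip_iD_{iu}^2$ and $J=\max_{i,u}\delta_iD_{iu}^2$. Lemma 8 gives $\gamma_2(A)\lesssim\Theta$ and $m\lesssim\Theta^2$. Since $|D_{iu}|\le\varepsilon_i+\gamma_2(A)$, we also have $\mathbb EJ\lesssim\Theta^2$.

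By symmetrization and the maximal inequality for sums of random signs,
$$\mathbb EF\le m+2\sqrt{2\ln(2|U|)}\;\mathbb E\sqrt{JF}\le m+4\ln(2|U|)\,\mathbb EJ+\tfrac12\mathbb EF .$$
Hence $\|L_\Sigma(C)\|_{L^2}\lesssim\sqrt{\log(2|U|)}\,\Theta$. Theorem 4(2) now gives both bounds. ∎

## 5 Conclusion

Consumers with different count queries can all be given the utility guarantee of [11], but collusion resistance then has a price. For databases of unbounded size and optimal privacy parameters at most 1, the worst-case price is $\Theta(k^{1/4})$ under concentrated privacy. Under pure privacy it is the same up to a factor $O(\log^2k)$.

Three questions remain open.

1. Are the logarithms in Theorem 1 necessary?
2. Can the same guarantee be achieved efficiently? Our construction searches over all subsets of consumers.
3. What is the pure price for nonlinear queries of sensitivity one? Up to logarithmic factors, Theorem 2 and the composition argument of Section 2.5 place it between $k^{1/4}$ and $\sqrt k$.

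## Appendix A. Log-Concave Noise Serves Every Minimax Consumer

We prove Lemma 1. Write $\varepsilon=\varepsilon_i$, let $F$ be the distribution function of $Z$, and put
$$\psi(a)=\min\{e^{\varepsilon}a,\ 1-e^{-\varepsilon}(1-a)\}.$$
This function is strictly increasing on $[0,1]$.

By log-concavity, $f/F$ is non-increasing. So $f/F\ge2f(0)\ge2\varepsilon$ on $(-\infty,0]$. By symmetry, $f/(1-F)\ge2\varepsilon$ on $[0,\infty)$.

If $z+\frac12\le0$, it follows that $F(z+\frac12)\ge e^\varepsilon F(z)$. Otherwise $1-F(z+1)\le e^{-\varepsilon}(1-F(z+\frac12))$. In both cases
$$F(z+1)\ge\psi(F(z)). \tag{5}$$
This inequality also holds at $z=\pm\infty$.

Let $K$ be any $\varepsilon$-differentially private mechanism with integer outputs. We may assume that its outputs are nonnegative. Fix a type that satisfies the query, and let $K_j$ be the output of $K$ on $j$ records of that type. For $t\in\mathbb N$, put $a_t(j)=\Pr[K_j>t]$. Privacy gives
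$$a_t(j+1)\le\psi(a_t(j)). \tag{6}$$

Choose $c_t\in[-\infty,\infty]$ with $F(t-c_t)=a_t(t)$. Put $b_t(j)=F(j-c_t)=\Pr[j+Z>c_t]$. Starting from $j=t$ and using (5) and (6), induction in both directions gives
$$b_t(j)\ge a_t(j)\ \text{ for }j\ge t,\qquad b_t(j)\le a_t(j)\ \text{ for }j\le t. \tag{7}$$
In particular,
$$b_t(t+1)\ge a_t(t+1)\ge a_{t+1}(t+1)=b_{t+1}(t+1).$$
Hence $c_t\le c_{t+1}$.

The consumer reinterprets $r$ as $T(r)=|\{t:c_t<r\}|$. Then $T(r)>t$ exactly when $r>c_t$. Let the true count be $j$. By (7),
$$\Pr[T>t]\le\Pr[K_j>t]\ \text{ for }t\ge j,\qquad\Pr[T\le t]\le\Pr[K_j\le t]\ \text{ for }t<j.$$
So $T$ is almost surely finite, and $|T-j|$ is stochastically dominated by $|K_j-j|$.

On every database with count $j$, the expected loss of $T$ is therefore at most $\mathbb E\,l(j,K_j)$. Taking the supremum over $j\in S$ proves the lemma. ∎

## Appendix B. The Lower Bound under Approximate Privacy

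Consider the instance of Theorem 2. Suppose that $M$ serves all consumers, and that the view of every line is $(\varepsilon',\delta)$-differentially private. We show that
$$\varepsilon'^2+4\delta\ge\varepsilon^2\sqrt k/25 .$$
In particular, $\varepsilon'\ge k^{1/4}\varepsilon/8$ whenever $\delta\le\varepsilon^2\sqrt k/200$.

By [14], the distributions $P,P'$ of a view on neighboring databases are a common post-processing of the vector
$$\big(\delta,\ (1-\delta)b,\ (1-\delta)(1-b),\ 0\big),\qquad b=\frac{e^{\varepsilon'}}{1+e^{\varepsilon'}},$$
and of its reversal. By data processing,
$$\int\frac{(dP-dP')^2}{dP+dP'}\le\Delta:=\varepsilon'^2/2+2\delta .$$

We repeat the proof of Lemma 2, for $a$ supported on a line. By Cauchy–Schwarz, the square of (2) is now at most
$$\Delta\big(\mathbb E_x\langle a,z\rangle^2+2\,\mathbb E_{x+u}\langle a,z\rangle^2+2\langle a,w_u\rangle^2\big).$$
Shifting the box by one record does not change the limit $\Sigma$. Averaging over the box therefore gives
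$$\langle a,w_u\rangle^2\le\Delta\big(6a^T\Sigma a+2\langle a,w_u\rangle^2\big).$$

Take $a=\sigma_\ell$ and $u$ as in (4). Since $\varepsilon^2n\le1$, we obtain
$$1\le\Delta\Big(\frac{48}{\varepsilon^2n}+2\Big)\le\frac{50\Delta}{\varepsilon^2n}.$$
As $n=\sqrt k$, this is the claimed inequality. ∎
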